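# Fast Rates for the K-hyperplane Hinge-Minimax Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The hinge-minimax classifier is an intersection of $K$ halfspaces. It is trained with the hinge loss on the positive class, and with the worst-case error over all distributions with a given mean and covariance on the negative class. Its known generalization bounds decay as $1/\sqrt m$, and the bound for the negative class deteriorates with the smallest eigenvalue $\alpha$ of the covariance. We show that after the thresholds are moved by a margin $\gamma$, both risks generalize at the rate $\log m/m$. The empirical risks enter with coefficient one, and no assumption on the dimension or the eigenvalues is needed. The bound for the negative class does not depend on $K$. We prove matching lower bounds and show that the margin is necessary. Without a margin, under the original assumptions, we reduce the coefficient of the minimax bound from $K/\alpha^2$ to the optimal order $\sqrt{\log(2/\alpha)/\alpha}$.

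## 1. Introduction

An intersection of a few halfspaces is a non-linear classifier that costs little more to evaluate than a linear one. Osadchy, Hazan and Keren (2015) proposed to train it on imbalanced data with a mixed risk: the hinge loss for the scarce positive examples, and the minimax risk (Lanckriet et al., 2003) for the abundant negative ones. For data in the unit ball of $\mathbb R^d$, their Theorem 3 bounds the gap between the minimax risk and its empirical value by order
$$K\Big(\frac1\alpha+\frac1{\alpha^2}\Big)\sqrt{\frac{\log(e/\delta)}{m_-}}.$$
Here $m_-$ is the number of negative examples, $1-\delta$ is the confidence, and $\alpha$ is a lower bound on the eigenvalues of the true and empirical covariances. The covariance has trace at most one, so $\alpha\le1/d$. This bound therefore grows at least as $d^2$.

Later work sharpened the analysis of the positive class. Raviv et al. (2018) obtained the rate $K/\sqrt m$ and treated the maximum of the $K$ hinge losses.[^1] For maxima of linear functions the rate was reduced to $\sqrt{K\log K/m}$, first with additional factors of $\log m$ (Appert & Catoni, 2021; Attias & Kontorovich, 2024) and recently without them (arXiv:2612.45100, Theorem 5.2). For the negative class, the moment estimates of Shawe-Taylor and Cristianini (2003) avoid eigenvalue assumptions by adding a ridge of order $1/\sqrt m$ to the covariance. All of these errors decay as $1/\sqrt m$. The standard routes to faster rates lose the coefficient one on the empirical risk. A ridge of order $\log m/m$ compares the two covariances only up to a constant factor. The optimistic rates of Srebro et al. (2010), applied directly to a smoothed hinge, keep a $1/\sqrt m$ term unless the empirical risk vanishes.

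We compare the empirical risks $\hat M,\hat H$ with the true risks $M_\gamma,H_\gamma$ at thresholds moved by $\gamma$. With $m_+$ positive examples, our main result (Theorem 5) is that, simultaneously for all $K$, all $\gamma>0$ and all hyperplanes of norm at most $B$,
$$M_\gamma(W)\le\max\Big\{\hat M(W),\ \frac{CB^2\log(m_-/\delta)}{\gamma^2m_-}\Big\},\tag{1}$$
$$H_\gamma(W)\le\hat H(W)+\frac{CKB^2}{\gamma m_+}\log\frac{e(1+\gamma^2m_+/B^2)}{\delta}.\tag{2}$$
For fixed $\delta$, both error terms are optimal, including their logarithms. The margin cannot be dropped: at $\gamma=0$ the first gap can tend to one, and the second can be of order $KB/\sqrt{m_+}$.

We also treat $\gamma=0$. Under the assumptions of Osadchy et al., Theorem 2 replaces their minimax bound by $\sqrt{10\log((d+1)/\delta)/(\alpha m_-)}$, which has the optimal order. For the maximum of the hinge losses, Theorem 4 gives a fast rate that contains the $\sqrt{K\log K/m}$ bound as one choice of $\gamma$. Its proof rests on a local Rademacher bound, which scales with the number of examples that have non-zero loss.

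[^1]: Theorem 4 of Osadchy et al. (2015) states $\sqrt{K/m}$ for the sum of the hinge losses, which is too small. If all $m$ positive examples equal one unit vector, the Rademacher complexity is $K\,\mathbb E|\sum_i\sigma_i|/m\ge K/\sqrt{2m}$. We therefore compare with $K/\sqrt m$.

## 2. Background

The positive and negative examples are i.i.d. samples of sizes $m_+,m_-\ge2$ from distributions $D_+,D_-$ on the unit ball of $\mathbb R^d$. The mean and covariance of $D_-$ are $\mu,\Sigma$, and those of the empirical negative distribution are $\hat\mu,\hat\Sigma$. The set of all distributions with mean $\mu$ and covariance $\Sigma$ is $Z(\mu,\Sigma)$. A matrix $W$ with columns $w_1,\dots,w_K$ labels $x$ positive when $W^\top x\ge0$ coordinatewise.

When discussing one class, we write $P$ for expectation under its distribution, $n$ for its sample size and $P_n$ for the sample average. Throughout, $\delta\in(0,1)$, $u_+=\max\{0,u\}$, and $C$ denotes an absolute constant that may change from line to line.

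We use four published results.

**(F1)** (Tropp, 2012, Corollary 3.3, iterated.) For a fixed symmetric matrix $J$ and independent bounded random symmetric matrices $X_i$,
$$\mathbb E\operatorname{tr}\exp\Big(J+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(J+\sum_i\log\mathbb Ee^{X_i}\Big).$$

**(F2)** (Matrix Chernoff bound; Tropp, 2012.) Let $z_1,\dots,z_n\in\mathbb R^N$ be i.i.d. with $\mathbb Ez_iz_i^\top=I$ and $\|z_i\|^2\le b$. For $\epsilon\in(0,1)$, we have $\frac1n\sum_iz_iz_i^\top\succeq(1-\epsilon)I$ except with probability at most $Ne^{-n\epsilon^2/(2b)}$.

**(F3)** (Boucheron et al., 2013, Theorem 6.10, rescaled.) If $\Psi$ is convex and $b$-Lipschitz and $\sigma$ is a vector of independent uniform signs, then $\Pr(\Psi(\sigma)>\mathbb E\Psi+t)\le e^{-t^2/(8b^2)}$.

**(F4)** (Guo et al., 2005.) Let $X$ be a bounded random vector and $\mathcal F$ side information. Let $Y=\sqrt t\,X+N$, where $N$ is standard Gaussian and independent of $(X,\mathcal F)$. The I-MMSE identity and the monotonicity of the mean squared error give
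$$\tfrac t2\,\mathbb E\|X-\mathbb E[X\mid\mathcal F,Y]\|^2\le I(X;Y\mid\mathcal F)\le\tfrac t2\,\mathbb E\|X-\mathbb E[X\mid\mathcal F]\|^2 .$$

## 3. Minimax-Hinge Risk with a Margin

For $\gamma\ge0$ define
$$H_\gamma(W)=\mathbb E_{D_+}\sum_{l=1}^K(1-\gamma-w_l^\top x)_+,\qquad M_\gamma(W)=\sup_{\nu\in Z(\mu,\Sigma)}\nu\{x:W^\top x\ge\gamma\mathbf 1\},$$
and $L_\gamma=H_\gamma+M_\gamma$. The empirical risks $\hat H$, $\hat M$ and $\hat L=\hat H+\hat M$ are the same quantities for the empirical distributions, always at $\gamma=0$.

For $\gamma<1/2$, the quantities $H_\gamma/(1-2\gamma)$ and $M_\gamma$ are exactly the ordinary hinge and minimax risks of the affine functions $(w_l^\top x-\gamma)/(1-2\gamma)$. Hence they bound the false negative and false positive rates of the classifier $W^\top x\ge\gamma\mathbf 1$.

Our risks are conditional on the class, whereas Osadchy et al. weight them by the class probabilities. We bound the two parts separately, so any weights may be applied. Estimating unknown class probabilities adds the usual scalar error of order $m^{-1/2}$, where $m=m_++m_-$.

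### 3.1. The Risk of the Negative Class

We need a least squares form of the theorem of Marshall and Olkin (1960). We include the proof because our covariances may be singular.

**Lemma 1.** *Let $P$ have mean $\mu$ and covariance $\Sigma$, and let $h_1,\dots,h_K$ be affine functions. Then*
$$\sup_{\nu\in Z(\mu,\Sigma)}\nu\{h_1\ge0,\dots,h_K\ge0\}=\min_{c\in\mathbb R_+^K}P\Big(1+\sum_lc_lh_l\Big)^2 .$$

*Proof.* Markov's inequality gives "$\le$". The minimum is attained, since a finitely generated cone in $L_2(P)$ is closed. Let $f=1+\sum_lc_lh_l$ attain it, and let $v=Pf^2\le1$. We may assume $v>0$.

The optimality conditions are $P[fh_l]\ge0$ and $P[f(f-1)]=0$, so $Pf=v$. Put $z=P[fx]/v$. Every affine $h$ satisfies $h(z)=P[fh]/v$. Thus $h_l(z)\ge0$ for all $l$, and $v\,h(z)^2\le Ph^2$ by Cauchy–Schwarz.

For $0<v'<v$, the signed measure $(P-v'\delta_z)/(1-v')$ has mass one and is non-negative on squares of affine functions. Its first two moments are therefore those of a possibly degenerate Gaussian law $\mathcal N$. The mixture $v'\delta_z+(1-v')\mathcal N$ lies in $Z(\mu,\Sigma)$ and gives the set mass at least $v'$. Let $v'\uparrow v$. □

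For a single $h$ with mean $-t<0$ and variance $s^2$, the minimum is $s^2/(s^2+t^2)$, attained at $c=t/(s^2+t^2)$.

## 4. Bound

We treat the two classes separately and then combine the results. In both cases the margin absorbs the fluctuations of order $n^{-1/2}$.

### 4.1. Uniform bound for the minimax risk

In this subsection $P=D_-$ and $n=m_-$. Let $r>0$ satisfy $\|x-\mu\|\le r$ almost surely; $r=2$ always works. Put $\ell=\log(4n/\delta)$ and
$$\eta=\frac r{\sqrt n}\Big(\sqrt{\ell+\log(2\ell)}+\sqrt2+2\sqrt{\log(2/\delta)}\Big).$$
Then $\eta^2\le Cr^2\log(n/\delta)/n$, and $\eta^2=(1+o(1))\,r^2\log n/n$ for fixed $\delta$.

The first step compares square roots of second moments. The function $\varphi$ in the proof was used by Hsu et al. (2012) to remove the dimension from matrix tail bounds. We also integrate over the Laplace parameter, which covers all scales of variance at once.

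**Lemma 2.** *With probability at least $1-\delta$, every affine function $f(x)=w^\top x+b$ satisfies*
$$\sqrt{Pf^2}\le\sqrt{P_nf^2}+\eta\|w\|.$$

*Proof.* By scaling, assume $r=1$ and $\|w\|=1$. Let $z_i=x_i-\mu$ and $A=\frac1n\sum_iz_iz_i^\top$. For $s\in(0,1)$ put $\theta=-\log(1-s)$ and $J_s=n(s\Sigma-\theta A)$.

Convexity gives $e^{-\theta z_iz_i^\top}\preceq I-sz_iz_i^\top$. The logarithm is operator monotone, so $\log\mathbb Ee^{-\theta z_iz_i^\top}\preceq-s\Sigma$. By (F1), $\mathbb E\operatorname{tr}e^{J_s}\le d$. For $\varphi(u)=e^u-1-u\ge0$ it follows that
$$\mathbb E\operatorname{tr}\varphi(J_s)\le-\mathbb E\operatorname{tr}J_s\le n(\theta-s).$$
Now $\int_0^1(\theta-s)\,ds/s=\sum_{k\ge2}k^{-2}<1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\int_0^1\operatorname{tr}\varphi(J_s)\,\frac{ds}s<\frac{2n}\delta.\tag{3}$$

Assume (3). Let $a=w^\top\Sigma w$ and $\hat a=w^\top Aw$, and suppose $a>\hat a$. Put $s_*=1-\sqrt{\hat a/a}$ and $\tau=ns_*^2a=n(\sqrt a-\sqrt{\hat a})^2$. For $s<s_*$,
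$$\theta\hat a\le\frac{s}{1-s}(1-s_*)^2a\le s(1-s_*)a,$$
and hence $w^\top J_sw\ge\tau s/s_*$. The integral in (3) is therefore at least $\int_0^\tau\varphi(u)\,du/u$.

The number $\tau_0=\ell+\log(2\ell)$ lies in $[3,2\ell]$, so
$$\int_0^{\tau_0}\varphi(u)\frac{du}u\ge\frac{e^{\tau_0}-1-\tau_0-\tau_0^2/2}{\tau_0}\ge\frac{e^{\tau_0}}{2\tau_0}\ge\frac{2n}\delta .$$
Thus $\tau<\tau_0$. We conclude that $\sqrt a\le\sqrt{\hat a}+\sqrt{\tau_0/n}$ for every unit $w$.

Next, $\mathbb E\|\hat\mu-\mu\|\le n^{-1/2}$. By the bounded differences inequality, with probability at least $1-\delta/2$,
$$\|\hat\mu-\mu\|\le\zeta:=\big(1+\sqrt{2\log(2/\delta)}\big)/\sqrt n.$$
On this event $\sqrt{\hat a}\le(w^\top\hat\Sigma w)^{1/2}+\zeta$ and $|f(\mu)|\le|f(\hat\mu)|+\zeta$. Finally, $Pf^2=a+f(\mu)^2$ and $P_nf^2=w^\top\hat\Sigma w+f(\hat\mu)^2$. The triangle inequality in the plane gives the claim with $\eta=\sqrt{\tau_0/n}+\sqrt2\,\zeta$. □

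The error in Lemma 2 grows with the slope of $f$. The gain from the margin grows with the same multipliers, and the next theorem balances the two.

**Theorem 1.** *With probability at least $1-\delta$, for all $K$, all $\gamma>0$ and all $W$, with $B=\max_l\|w_l\|$,*
$$M_\gamma(W)\le\max\{\hat M(W),\ \eta^2B^2/\gamma^2\}.$$

*Proof.* Work on the event of Lemma 2. By Lemma 1 there is $f=1+\sum_lc_lw_l^\top x$ with $c\ge0$ and $P_nf^2=\hat M(W)$. Its slope has norm at most $B\|c\|_1$, and $f\ge1+\gamma\|c\|_1$ wherever $W^\top x\ge\gamma\mathbf 1$. Every $\nu\in Z(\mu,\Sigma)$ has $\nu f^2=Pf^2$. Markov's inequality and Lemma 2 give
$$\sqrt{M_\gamma(W)}\le\frac{\sqrt{\hat M(W)}+\eta B\|c\|_1}{1+\gamma\|c\|_1}.$$
The right side is a weighted average of $\sqrt{\hat M(W)}$ and $\eta B/\gamma$. □

When the eigenvalues are bounded below, no margin is needed.

**Theorem 2.** *Suppose $\Sigma\succeq\alpha I$ with $\alpha>0$. With probability at least $1-\delta$, for all $K$ and all $W$,*
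$$M_0(W)-\hat M(W)\le\epsilon\,M_0(W)\le\epsilon,\qquad\epsilon=\sqrt{\frac{10\log((d+1)/\delta)}{\alpha n}}.$$
*Moreover, $d+1\le2/\alpha$.*

*Proof.* We have $d\alpha\le\operatorname{tr}\Sigma\le1$, which gives the last claim. We may assume $\epsilon<1$. The vector $(1,\Sigma^{-1/2}(x-\mu))$ has identity second moment and squared norm at most $1+4/\alpha\le5/\alpha$. By (F2), with probability at least $1-\delta$ we have $P_nf^2\ge(1-\epsilon)Pf^2$ for all affine $f$. Apply Lemma 1 to $P$ and to $P_n$. □

For a jointly sampled labelled training set, condition on the labels and apply Hoeffding's inequality to $m_-/m$. With probability at least $1-2\delta$,
$$\Pr(y=-1)\,M_0(W)\le\frac{m_-}m\hat M(W)+\epsilon+\sqrt{\frac{\log(1/\delta)}{2m}}.$$
This is the form of Theorem 3 of Osadchy et al. (2015), with a smaller error, no dependence on $K$ and no assumption on $\hat\Sigma$.

### 4.2. Uniform bound for the hinge risk

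We first bound the Rademacher complexity of classifiers that incur a loss on at most $k$ examples. The case $k=n$ is the Rademacher form of Theorem 5.2 in arXiv:2612.45100, which we do not use. The fast rate requires the regime $k\ll n$.

The proof observes the maximizer through Gaussian channels of increasing precision. Chaining with mutual information goes back to Asadi et al. (2018); see Zadik (2026) for its connection with Gaussian estimation. Step 2 is an information-theoretic version of the telescoping in Talagrand's ellipsoid theorem (Talagrand, 2014). The entropy accounting in Step 4 is in the spirit of Russo and Van Roy (2016).

**Theorem 3.** *Let $v_{il}$, for $i\le n$ and $l\le K$, be vectors of norm at most one in a Euclidean space. Let $F_i(u)=(\max_l\langle u,v_{il}\rangle)_+$. For $0<k\le n$, let $T_k$ be the set of $u$ with $\|u\|\le1$ such that $F_i(u)>0$ for at most $k$ indices $i$. Then*
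$$\mathbb E\max_{u\in T_k}\sum_{i=1}^n\sigma_iF_i(u)\le C\sqrt{k\log(enK/k)}.$$

*Proof.* Put $\kappa=enK/k\ge e$ and $R^2=k\log\kappa$. Let $U=U(\sigma)$ be a maximizer over the compact set $RT_k$, and let $F=(F_i(U))_{i\le n}$. By homogeneity it suffices to show that $\mathbb E\langle\sigma,F\rangle\le CR^2$.

Write $p$ for a pair $(i,l)$. Choose coordinates in which $\sum_pv_pv_p^\top$ is diagonal, with entries $\lambda_a$. Then $\sum_a\lambda_a\le nK\le k\kappa$. Fix $t_0>0$ and let $t_j=2^jt_0$. In round $j\ge1$, call coordinate $a$ *low* if $t_j\lambda_a\le1/\kappa$, *high* if $t_j\lambda_a>\kappa^2$, and *middle* otherwise.

Round $j$ consists of three observations, made in this order, each with fresh independent standard Gaussian noise:
$$A_j=\sqrt{t_j}\,U+\text{noise},\qquad A_j'=\big(t_j\sqrt{\lambda_a}\,U_a\big)_{a\text{ high}}+\text{noise},\qquad Y_j=t_jF+\text{noise}.$$
Let $\mathcal F_j$ be generated by all observations preceding $Y_j$, and let $\mathcal F_0$ be trivial. Define
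$$\bar U^j=\mathbb E[U\mid\mathcal F_j],\qquad s_{aj}=\mathbb E(U_a-\bar U_a^j)^2,\qquad V_j=\sum_as_{aj},$$
$$e_j=\mathbb E\|F-\mathbb E[F\mid\mathcal F_j]\|^2,\qquad h_j=I(U;Y_1,\dots,Y_j).$$
The sequence $V_j$ is non-increasing and tends to zero, and $V_0\le R^2$.

*Step 1: chaining.* Let $\bar F^j=\mathbb E[F\mid Y_1,\dots,Y_j]$, $\bar F^0=\mathbb EF$ and $D_j=\mathbb E\|F-\bar F^j\|^2$. By (F4), $D_j\le2h_j/t_j^2$ for $j\ge1$. Since $h_j\le n\log2$, we have $D_j\to0$.

For every fixed $z$, $\mathbb E\exp(t\langle\sigma,z\rangle-t^2\|z\|^2/2)\le1$. Apply the Donsker–Varadhan inequality to the joint law of $\sigma$ and $(Y_1,\dots,Y_j)$, against the product of its marginals. This gives
$$\mathbb E\langle\sigma,\bar F^j-\bar F^{j-1}\rangle\le\frac{h_j}{t_j}+\frac{t_j}2D_{j-1}.$$
Summing over $j$,
$$\mathbb E\langle\sigma,F\rangle\le t_0\,\mathbb E\|F\|^2+3\sum_{j\ge1}h_j/t_j.\tag{4}$$

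*Step 2: the information.* Let $\beta_j$ be the mutual information between $U$ and $A'_j$ given the earlier observations. Let $I_j$ be the mutual information between $U$ and all observations of the first $j$ rounds. The chain rule in temporal order and (F4) give
$$I_j\le\sum_{q\le j}\big(t_qV_{q-1}/2+\beta_q+t_q^2e_q/2\big).$$
Now apply the chain rule with the $Y_q$ first and the $A_q$ next. All of these are $\mathcal F_{j+1}$-measurable, so (F4) gives
$$I_j\ge h_j+\sum_{q\le j}t_qV_{j+1}/2 .$$
Subtract, divide by $t_j$ and sum over $j$. For each value of $b=j-q$ we have $\sum_q(V_{q-1}-V_{q+b+1})\le(b+2)V_0$, and $\sum_{b\ge0}2^{-b-1}(b+2)=3$. Therefore
$$\sum_jh_j/t_j\le3R^2+2\sum_j\beta_j/t_j+\sum_jt_je_j.\tag{5}$$

For high $a$, the variable $A'_{ja}-\sqrt{t_j\lambda_a}\,A_{ja}$ is Gaussian with variance $1+t_j\lambda_a$. Conditioning reduces differential entropy, so $\beta_j\le\frac12\sum_{a\text{ high}}\log(1+t_j\lambda_a)$. Using $\log(1+y)\le\sqrt y$,
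$$\sum_j\frac{\beta_j}{t_j}\le\frac12\sum_a\lambda_a\sum_{j:\,t_j\lambda_a>\kappa^2}(t_j\lambda_a)^{-1/2}\le2k.\tag{6}$$

*Step 3: low and high coordinates.* Set $\pi_{il}=1$ if $F_i(U)>0$ and $l$ is the first index attaining the maximum, and set $\pi_{il}=0$ otherwise. Then $\sum_p\pi_p\le k$. Let $U'$ be a conditionally independent copy of $U$ given $\mathcal F_j$. By exchangeability, and because $F_i(U')\ge\max\{0,\langle U',v_{il}\rangle\}$ for every $l$,
$$e_j=\sum_i\mathbb E\big(F_i(U)-F_i(U')\big)_+^2\le\mathbb E\sum_p\pi_p\langle U-U',v_p\rangle^2 .$$
Split each $v_p$ into its low, middle and high coordinates. Then $e_j\le3(e_j^{\rm lo}+e_j^{\rm mid}+e_j^{\rm hi})$, where each term is the last expectation with $v_p$ replaced by the corresponding part. Since $\pi_p\le1$,
$$e_j^{\rm lo}\le2\sum_{a\text{ low}}\lambda_as_{aj},\qquad e_j^{\rm hi}\le2\sum_{a\text{ high}}\lambda_as_{aj}.$$

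Estimating $U_a-\bar U_a^{j-1}$ linearly from $A_{ja}-\sqrt{t_j}\,\bar U_a^{j-1}$ shows that $s_{aj}\le s_{a,j-1}/(1+t_js_{a,j-1})$. Hence $t_js_{aj}^2\le s_{a,j-1}-s_{aj}$. Together with $2\lambda s\le\lambda^2+s^2$, this gives
$$\sum_jt_je_j^{\rm lo}\le V_0+\sum_a\lambda_a^2\sum_{j:\,t_j\lambda_a\le1/\kappa}t_j\le R^2+2k,\tag{7}$$
where coordinates with $\lambda_a=0$ are omitted. For high $a$, the observation $A'_j$ gives $s_{aj}\le1/(t_j^2\lambda_a)$. Hence
$$\sum_jt_je_j^{\rm hi}\le2\sum_a\sum_{j:\,t_j\lambda_a>\kappa^2}1/t_j\le4k.\tag{8}$$

*Step 4: middle coordinates.* Let $y_{pj}$ be the middle part of $v_p$ in round $j$. Put $\theta_{pj}=\|y_{pj}\|^2\le1$ and $\omega_j=\sum_p\theta_{pj}\mathbb E\pi_p$. Each coordinate is middle in at most $3\log_2\kappa+1\le6\log\kappa$ rounds, so $\sum_j\omega_j\le6R^2$.

Let $\pi_p^q=\mathbb E[\pi_p\mid\mathcal F_q]$ and $\Phi_q=-\mathbb E\sum_p\pi_p^q\log\pi_p^q$. This sequence is non-negative and non-increasing. The $nK$ numbers $\pi_p^0$ sum to at most $k$, so concavity gives $\Phi_0\le k\log\kappa$. Hence the numbers $\xi_q=\Phi_{q-1}-\Phi_{q+1}$ satisfy $\sum_q\xi_q\le2R^2$.

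We claim that for $q\ge j$ and $q'\in\{q,q+1\}$,
$$t_q\,\mathbb E\sum_p\pi_p^{q'}\langle U-\bar U^q,y_{pj}\rangle^2\le16(\xi_q+\omega_j).\tag{9}$$
Put $X_p=t_q\langle U-\bar U^q,y_{pj}\rangle^2/(16\theta_{pj})$, with $X_p=0$ if $\theta_{pj}=0$. For $\theta_{pj}>0$, let $N$ be the noise of $A_q$ in the unit direction of $y_{pj}$. Since $A_q$ is $\mathcal F_q$-measurable,
$$X_p=(N-\mathbb E[N\mid\mathcal F_q])^2/16\le(N^2+\mathbb E[N\mid\mathcal F_q]^2)/8.$$
The variable $N$ is independent of $\mathcal F_{q-1}$, so Jensen's inequality gives $\mathbb E[e^{X_p}\mid\mathcal F_{q-1}]\le\mathbb Ee^{N^2/4}=\sqrt2$.

Young's inequality $ax\le a\log(a/b)-a+be^x$ and the bound $e^{\theta X}\le1+\theta(e^X-1)$ yield
$$\pi_p^{q'}\theta_{pj}X_p\le\pi_p^{q'}\log\frac{\pi_p^{q'}}{\pi_p^{q-1}}-\pi_p^{q'}+\pi_p^{q-1}+\theta_{pj}\pi_p^{q-1}(e^{X_p}-1).$$
Where $\pi_p^{q-1}=0$, all terms vanish almost surely. Take expectations and sum over $p$. By the martingale property, the first term contributes $\Phi_{q-1}-\Phi_{q'}\le\xi_q$ and the next two cancel. The last contributes at most $\omega_j$. This proves (9).

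Conditional independence of $U$ and $U'$ gives
$$e_j^{\rm mid}=\mathbb E\sum_p\pi_p\langle U-\bar U^j,y_{pj}\rangle^2+\mathbb E\sum_p\pi_p^j\langle U-\bar U^j,y_{pj}\rangle^2 .$$
The second term is bounded by (9). In the first, expand $U-\bar U^j=\sum_{q\ge j}(\bar U^{q+1}-\bar U^q)$ in $L_2$. Each increment equals $\mathbb E[U-\bar U^q\mid\mathcal F_{q+1}]$, so
$$\mathbb E\,\pi_p\langle\bar U^{q+1}-\bar U^q,y_{pj}\rangle^2\le\mathbb E\,\pi_p^{q+1}\langle U-\bar U^q,y_{pj}\rangle^2 .$$
Minkowski's inequality, (9) and Cauchy–Schwarz now give
$$t_je_j^{\rm mid}\le32\Big(\sum_{q\ge j}2^{-(q-j)/2}\sqrt{\xi_q+\omega_j}\Big)^2\le128\sum_{q\ge j}2^{-(q-j)/2}(\xi_q+\omega_j).$$
Summing over $j$ gives $\sum_jt_je_j^{\rm mid}\le CR^2$. Combine this with (4)–(8), use $k\le R^2$, and let $t_0\to0$. □

Now let $P=D_+$ and $n=m_+$. Define $H_\gamma^{\max}(W)=P\max_l(1-\gamma-w_l^\top x)_+$, and let $\hat H^{\max}$ be its empirical version at $\gamma=0$.

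Theorem 3 does not apply directly, because a classifier with few margin violations on the sample may have many on an independent sample. We handle this by letting the threshold vary and integrating a differential inequality.

**Theorem 4.** *Fix $K$. With probability at least $1-\delta$, for all $\gamma>0$ and all $W\ne0$ with $K$ columns, writing $R=\|W\|_F$,*
$$H_\gamma^{\max}(W)\le\hat H^{\max}(W)+\frac{CR^2}{\gamma n}\log\frac{eK(1+\gamma^2n/R^2)}\delta .$$

*Proof.* Let $\mathcal G$ consist of the functions $g(x)=\max_l(-w_l^\top x)$ with $\|W\|_F\le1$. Each satisfies $|g|\le1$. Put $\Lambda=\log(eK(1+\gamma^2n)/\delta)$. By homogeneity it suffices to show that, with probability at least $1-\delta$,
$$P(g-b-\gamma)_+\le P_n(g-b)_++\frac{C\Lambda}{\gamma n}\qquad\text{for all }g\in\mathcal G,\ b\in\mathbb R,\ \gamma>0.\tag{10}$$

*Step 1: two samples.* Let $\psi(\rho)=\sqrt{\rho\log(eK/(\rho\delta))}$, with $\psi(0)=0$. This function is increasing and concave on $[0,1]$.

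Fix a sample. For $|b|\le1$, the values $(g(x_i)-b)_+$ have the form in Theorem 3, with parameter $(W,b)$ and vectors $(-x_ie_l^\top,-1)$. Both have norm at most $\sqrt2$. The supremum of $\sum_i\sigma_i(g(x_i)-b)_+$ subject to $P_n(g>b)\le\rho$ is convex and $2\sqrt{\rho n}$-Lipschitz in $\sigma$. Apply Theorem 3 and (F3) at $\rho=1,\frac12,\frac14,\dots$, with failure probabilities $\delta\rho/8$. With probability at least $1-\delta/4$, for all $g$ and $|b|\le1$,
$$\sum_i\sigma_i(g(x_i)-b)_+\le C\sqrt n\,\psi\big(P_n(g>b)\big).$$

Let $P_n'$ be the average over an independent sample $x_1',\dots,x_n'$, and let $\rho(g,b)=\frac12(P_n+P'_n)(g>b)$. Swapping $x_i$ and $x_i'$ according to $\sigma_i$ preserves the law of the two samples and the value of $\rho(g,b)$. Apply the last bound to each sample and use the concavity of $\psi$. For an absolute constant $C_1\ge1$, with probability at least $1-\delta/2$,
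$$(P_n'-P_n)(g-b)_+\le C_1\psi(\rho(g,b))/\sqrt n\qquad\text{for all }g,b.\tag{11}$$
This includes all real $b$: the left side vanishes for $b\ge1$ and is constant for $b\le-1$.

*Step 2: moving the threshold.* Assume (11) and fix $g,b,\gamma$. For $0\le s\le\gamma/2$ let
$$G_1(s)=P_n(g-b-s)_+,\qquad G_2(s)=P'_n(g-b-s)_+.$$
We show that
$$\varepsilon:=G_2(\gamma/2)-G_1(0)\le\frac{4C_1^2\Lambda}{\gamma n}.\tag{12}$$
We may assume $\varepsilon>\sqrt2\,C_1/(\gamma n)$. Put
$$y(s)=[G_1(0)-G_1(s)]-[G_2(s)-G_2(\gamma/2)].$$
Both brackets are non-negative, and their sum is $G_2(s)-G_1(s)-\varepsilon$. Hence $G_2(s)-G_1(s)\ge\varepsilon+|y(s)|$. The function $y$ is continuous and piecewise linear, with $y'(s)=2\rho(g,b+s)$ outside a finite set.

The inequality $\rho\log(\rho_0/\rho)\le\rho_0$, at $\rho_0=1/(1+\gamma^2n)$, gives $\psi(\rho)^2\le\rho\Lambda+1/(\gamma^2n)$. So (11) implies
$$(\varepsilon+|y|)^2\le\frac{C_1^2\Lambda}{2n}\,y'+\frac{C_1^2}{\gamma^2n^2}.$$
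The last term is less than $\varepsilon^2/2$, and therefore $(\varepsilon+|y|)^2\le C_1^2\Lambda y'/n$. Dividing and integrating over $s$,
$$\frac\gamma2\le\frac{C_1^2\Lambda}n\int_{-\infty}^\infty\frac{dy}{(\varepsilon+|y|)^2}=\frac{2C_1^2\Lambda}{n\varepsilon}.$$
This is (12).

*Step 3: removing the second sample.* Suppose the first sample violates (10) with $C=4C_1^2+5$. By continuity, a violating triple $(g,b,\gamma)$ can be chosen from a fixed countable set. It has $\gamma<2$, because $|g|\le1$.

Let $f=(g-b-\gamma)_+$, $p=P(f>0)$ and $h=f+\frac\gamma2\mathbf 1[f>0]$. Then $h\le(g-b-\gamma/2)_+$. If $p<1$, then $b+\gamma\ge-1$ and $0\le h\le3$. If $p=1$, then $h-g$ is almost surely constant. In both cases $\operatorname{Var}h\le9p$. By Cantelli's inequality, with probability at least $1/2$ over the second sample,
$$G_2(\gamma/2)\ge P_n'h\ge Pf+\frac{\gamma p}2-3\sqrt{\frac pn}\ge Pf-\frac9{2\gamma n}.$$
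In that case (12) fails, and so does (11). Hence (10) is violated with probability at most $\delta$. □

Since $H_0^{\max}\le H_\gamma^{\max}+\gamma$, the choice $\gamma=R\sqrt{\log(eK/\delta)/n}$ bounds the gap without a margin by $CR\sqrt{\log(eK/\delta)/n}$. For unit columns this is the known rate $\sqrt{K\log K/n}$. For a fixed margin the rate becomes $K\log(Kn)/n$.

### 4.3. Uniform bound for the mixed risk

**Theorem 5.** *Let $D_+,D_-$ be any distributions on the unit ball of $\mathbb R^d$. With probability at least $1-2\delta$, inequalities (1) and (2) hold simultaneously for all $K$, all $B,\gamma>0$, and all $W$ with $K$ columns of norm at most $B$. In particular,*
$$L_\gamma(W)\le\hat L(W)+\frac{CKB^2}{\gamma m_+}\log\frac{e(1+\gamma^2m_+/B^2)}\delta+\frac{CB^2\log(m_-/\delta)}{\gamma^2m_-}.$$

*Proof.* Inequality (1) is Theorem 1 with $r=2$. For (2), take the event of Theorem 4 for one hyperplane and apply it to each column. Zero columns contribute no positive gap. We obtain
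$$H_\gamma(W)\le\hat H(W)+\frac C{\gamma m_+}\sum_{l:\,w_l\ne0}\|w_l\|^2\log\frac{e(1+\gamma^2m_+/\|w_l\|^2)}\delta .\tag{13}$$
Each summand is increasing in $\|w_l\|$, which gives (2). □

## 5. The Training Objective

Up to class weights, Osadchy et al. (2015) train by approximately minimizing $\hat L(W)+\lambda\|W\|_F^2$. A coefficient $\lambda$ of order $\log m/m$ already makes this objective an upper bound on the true risk with a margin.

**Corollary 1.** *Fix $\gamma>0$. For a sufficiently large absolute constant $C$, let*
$$\lambda=C\Big(\frac{\log(m_+/\delta)}{\gamma m_+}+\frac{\log(m_-/\delta)}{\gamma^2m_-}\Big).$$
*On an event $\mathcal E$ of probability at least $1-2\delta$, every $W$ satisfies $L_\gamma(W)\le\hat L(W)+\lambda\|W\|_F^2$. If $\hat W$ is a measurable minimizer of the right side among matrices with $K$ columns, then, over the same matrices,*
$$\mathbb E\big[L_\gamma(\hat W)\mathbf 1_{\mathcal E}\big]\le\inf_W\big\{L_0(W)+\lambda\|W\|_F^2\big\}.$$

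*Proof.* Use (1) with $B=\|W\|_F$. A column with $\|w_l\|\le\gamma/2$ contributes no positive gap to the hinge risk, since $w_l^\top x$ varies by at most $\gamma$ over the unit ball. For the other columns, the logarithm in (13) is at most $\log(e(1+4m_+)/\delta)$. This proves the first claim.

On $\mathcal E$ we then have $L_\gamma(\hat W)\le\hat L(W)+\lambda\|W\|_F^2$ for each fixed $W$. Take expectations. We have $\mathbb E\hat H=H_0$. Also $\mathbb E\hat M\le M_0$, because Lemma 1 expresses $\hat M$ as a minimum of sample averages. □

The first claim applies to the output of any training procedure, whether or not it reaches the global minimum.

## 6. Lower Bounds

A single hyperplane, repeated $K$ times in part (b), shows that the bounds are tight. The use of unobserved coordinates against non-smooth losses is standard; see Srebro et al. (2010).

**Theorem 6.**

*(a) For $n=m_-\to\infty$ there are distributions $D_-$ with $r\le1$ such that, with probability tending to one, some unit vector $w$ has $\hat M(w)=0$ and, uniformly in $\gamma\ge0$,*
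$$M_\gamma(w)\ge(1-o(1))\frac{\log n}{\log n+\gamma^2n}.$$

*(b) Let $K\ge1$, $B\ge2$, $0<\gamma\le1/2$ and $n=m_+\ge5B^2/\gamma^2$. There is a distribution $D_+$ such that, with probability at least $1/2$, some $W$ with $K$ columns of norm at most $B$ has $\hat H(W)=0$ and*
$$H_\gamma(W)\ge\frac{KB^2}{160\,\gamma n}\log\Big(1+\frac{\gamma^2n}{B^2}\Big).$$

*(c) Let $d\ge3$ and $0<\alpha\le1/(4d)$. There is a distribution $D_-$ on the unit ball of $\mathbb R^d$ with $\Sigma=\alpha I$ such that, for an absolute constant $c_0>0$,*
$$\liminf_{n\to\infty}\sqrt n\;\mathbb E\sup_w\big(M_0(w)-\hat M(w)\big)\ge c_0\sqrt{\frac{\log d}\alpha}.$$

*Proof.* Among $N$ equally likely indices, the number unobserved after $n$ draws has mean $N(1-1/N)^n$. Its variance is at most its mean, because the indicators are negatively correlated.

(a) Let $N=\lceil n/(\log n-2\log\log n)\rceil$ and $\zeta=1/n$. Draw $x=-\zeta e_0\pm\sqrt{1-\zeta^2}\,e_a$, with a uniform sign and a uniform $a\in\{1,\dots,N\}$. The expected number of unobserved indices is at least $(1-o(1))\log n$, so one exists with probability tending to one.

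For an unobserved $a$ take $w=\zeta e_0+\sqrt{1-\zeta^2}\,e_a$. On the sample $w^\top x$ equals $-\zeta^2$, so $\hat M(w)=0$. Under $D_-$ it has mean $-\zeta^2$ and variance $s^2=(1+o(1))\log n/n$. Lemma 1 gives $M_\gamma(w)=s^2/(s^2+(\gamma+\zeta^2)^2)$. The claim follows because $\zeta^2=o(s)$.

(b) Let $k=\lfloor B^2/(16\gamma^2)\rfloor\ge B^2/(32\gamma^2)$ and $u=n/k\ge16\gamma^2n/B^2\ge80$. Let $N=\lceil4n/\log u\rceil\le5n/\log u$. Draw $x=(e_0+e_a)/\sqrt2$ with $a$ uniform in $\{1,\dots,N\}$. The expected number of unobserved indices is at least
$$Ne^{-2n/N}\ge4k\sqrt u/\log u\ge8k.$$
By Chebyshev's inequality, with probability at least $1/2$ there is a set $J$ of $k$ unobserved indices.

Let every column of $W$ equal $w=\sqrt2\,e_0-2\sqrt2\,\gamma\sum_{a\in J}e_a$. Then $\|w\|^2=2+8\gamma^2k\le B^2$. We have $w^\top x=1$ on the sample, and $w^\top x=1-2\gamma$ when $a\in J$. Hence $\hat H(W)=0$ and $H_\gamma(W)=K\gamma k/N$, which is at least the stated quantity.

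(c) Use coordinates $0,\dots,d-1$. For each $a$, with probability $4\alpha$ draw $x=-\frac12e_0\pm\frac12e_a$ with a uniform sign. With the remaining probability take $x=-\frac12e_0$. Then $\Sigma=\alpha I$.

For $a\ge1$ let $w_a=e_a+2\sqrt\alpha\,e_0$. The variable $w_a^\top x$ has mean $-\sqrt\alpha$ and variance $\alpha+4\alpha^2$. The population minimizer in Lemma 1 is $f_a=1+cw_a^\top x$, where $c=1/(\sqrt\alpha(2+4\alpha))\ge1/(3\sqrt\alpha)$. Thus $M_0(w_a)-\hat M(w_a)\ge(P-P_n)f_a^2$.

Let $N_a$ count the draws of index $a$, and choose the $a\ge1$ with the smallest count. This choice does not depend on the signs. The terms of $(P-P_n)f_a^2$ that are linear in the signs have mean zero, as does the term from index $0$. Therefore
$$\mathbb E\sup_w(M_0-\hat M)\ge\frac1{36\alpha}\,\mathbb E\max_{a\ge1}\Big(4\alpha-\frac{N_a}n\Big).$$
The vector $\sqrt n\,(4\alpha-N_a/n)_{a\ge1}$ is bounded in $L_2$. It converges in law to a centered Gaussian vector whose pairwise differences have variance $8\alpha$. By Sudakov's inequality, the expected maximum of the limit is at least a constant times $\sqrt{\alpha\log d}$. □

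When $\gamma^2n/\log n\to\infty$, part (a) matches Theorem 1 at $r=B=1$, including the leading constant. At $\gamma=0$ it gives a gap tending to one, so either a margin or an additional assumption on the distribution is necessary.

Part (b) matches (2). Since $H_0\ge H_\gamma$, taking $\gamma=B\sqrt{5/n}$ for $n\ge20B^2$ also shows that the gap without a margin can be of order $KB/\sqrt n$. Part (c) matches Theorem 2.

## 7. Conclusions and Future Work

With a margin, both parts of the hinge-minimax risk generalize at the optimal rate $\log m/m$, for every distribution on the unit ball and with coefficient one on the empirical risk. Without a margin, the minimax part has the optimal rate $\sqrt{\log d/(\alpha m)}$ for any number of hyperplanes.

Our lower bounds concern fixed confidence, and they do not address the factor $\log K$ in Theorem 4. The constants in the minimax bounds are explicit, while the constant in the hinge bound is large. Reducing it would allow Corollary 1 to set the regularization coefficient in practice.
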